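# Near-optimality and a sharp divergence threshold for the Bellman filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error bounds for the Bellman filter concern a single time step or hold the precision matrix constant. This paper analyses the full algorithm, whose precision matrix follows a Riccati recursion driven by the data. Suppose the curvature of the observation log density varies by at most a factor $\kappa$. For $\kappa<2$, the cumulative mean squared error (MSE), weighted by the curvature, is at most $1+7(\kappa-1)^2/(2-\kappa)^2$ times that of the optimal filter. This holds in every dimension, over every horizon and for every transition matrix. The threshold two is exact: for each $\kappa>2$, the filter can diverge exponentially in a correctly specified, strongly concave model with stable state dynamics. We also prove time-uniform error bounds that need neither strong concavity nor bounded curvature. For standard intensity, duration and volatility models, they show that the Bellman-filter error is bounded in probability whenever any estimator achieves this.

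## 1 Introduction

### 1.1 State-space models and the Bellman filter

A latent state $\alpha_t\in\mathbb R^m$ generates observations $y_t$ according to
$$
y_t\sim p(y_t|\alpha_t),\qquad \alpha_t=c+T\alpha_{t-1}+\eta_t,\qquad t\ge1. \tag{1}
$$
Write $\ell(y|a):=\log p(y|a)$ and $\mathcal F_t:=\sigma(y_1,\dots,y_t)$. Throughout, $\ell(y|\cdot)$ is real valued, concave and continuously differentiable.

Fix a vector $a_{0|0}$ and positive definite matrices $I_{0|0}$ and $Q$. With $\|x\|_W^2:=x'Wx$, the Bellman filter of Lange (2024, Table 3) is
$$
\begin{aligned}
a_{t|t-1}&=c+Ta_{t-1|t-1}, & I_{t|t-1}&=(TI_{t-1|t-1}^{-1}T'+Q)^{-1},\\
a_{t|t}&=\arg\max_a\Big\{\ell(y_t|a)-\tfrac12\|a-a_{t|t-1}\|^2_{I_{t|t-1}}\Big\}, & I_{t|t}&=I_{t|t-1}+H_t.
\end{aligned}\tag{2}
$$
The increment $H_t$ is positive semidefinite and $\mathcal F_t$-measurable. *Newton updating* takes $H_t=-\nabla^2\ell(y_t|a_{t|t})$. *Fisher updating* takes the expectation of $-\nabla^2\ell(y|a)$ under $y\sim p(\cdot|a)$, evaluated at $a=a_{t|t}$.

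Lange's Theorem 1 shows that, under strong concavity, one update with a given $I_{t|t-1}$ contracts the MSE up to a noise term. His Proposition 2 iterates this inequality for a random walk, after replacing $I_{t|t-1}$ by a constant multiple of the identity. In (2), however, the precision matrix depends on earlier estimates and hence on earlier errors. These results leave open whether that feedback is harmless.

### 1.2 Primary contribution: Near-optimality and its exact range

Theorem 1 below is a contraction inequality for the entire cycle (2). Its target is the optimal filter $\mathbb E[\alpha_t|\mathcal F_t]$, and its noise term vanishes in the Gaussian case. The inequality telescopes over time. The resulting bound on the relative MSE depends only on the curvature ratio $\kappa$ and is finite for $\kappa<2$.

Theorem 3 shows that two is the exact threshold. For $\kappa\le2$, the MSE is bounded in every detectable model. For each $\kappa>2$, Newton updating can diverge even though the assumptions of Lange's Theorem 1 hold. The one-step result therefore cannot be extended to the full algorithm without a further condition. Damping $H_t$ restores a bound on the relative MSE for every $\kappa$.

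### 1.3 Secondary contribution: Error bounds under vanishing curvature

None of the ten densities in Lange's simulation study is strongly concave. When the curvature can vanish, the matrices $I_{t|t}^{-1}$ need not stay bounded. Theorem 2 controls these matrices jointly with the error. It yields time-uniform bounds for all seven concave densities in that study and for the high-dimensional Poisson model in Lange's section 9. For the five intensity, duration and volatility densities, unit roots and explosive roots are allowed.

### 1.4 Limitations of existing results

The closest results concern implicit score-driven filters, which use the update in (2) with a penalty matrix chosen by the researcher. Lange, van Os and van Dijk (2026, Theorem 2) prove a one-step MSE contraction. Donker van Heel et al. (2026, Theorem 2) bound the MSE over time for a static penalty matrix, and their bound is tight in a special case related to the Kalman filter. Both papers allow misspecification and some non-concave densities. These theorems do not cover the feedback in (2) over time, nor do they compare with the optimal nonlinear filter.

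Comparisons with the optimal filter have tended to be asymptotic or to involve model-dependent constants. Koyama et al. (2010) use Laplace asymptotics. Hansen and Tong (2026) expand the implicit update for a small predictive variance; their multi-step target is a recursion that resets the predictive law to a Gaussian. Del Moral and Gerber (2026) obtain time-uniform bounds for a linearised Kalman filter, with constants that depend on the model and on a uniform bound involving the observations.

For nonlinear Kalman filters, bounds on the data-dependent covariance matrix are usually assumed (Reif et al., 1999) or verified in special classes of models (Karvonen et al., 2020). Theorem 2 assumes no such bound.

## 2 Main idea: Measuring errors in the filter's own norm

The precision-weighted squared error is a classic Lyapunov function for Kalman-type filters (e.g. Reif et al., 1999). We use it through two elementary facts.

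**Lemma 1 (Prediction and updating).** *Let $\Sigma,Q,J$ be positive definite and $H$ positive semidefinite.*

1. *For all $x,n\in\mathbb R^m$, we have $\|Tx+n\|^2_{(T\Sigma T'+Q)^{-1}}\le\|x\|^2_{\Sigma^{-1}}+\|n\|^2_{Q^{-1}}$.*
2. *If $J(x-b)=g$, then*
$$
\|x\|^2_{J+H}=\|b\|_J^2+\|x\|_H^2+2\langle x,g\rangle-\|g\|^2_{J^{-1}}. \tag{3}
$$

The proof is in Supplement A. To interpret (3), let $b$ and $x$ be the errors before and after updating. Apart from noise, the score is $g=-\bar Hx$, where $\bar H$ is the average curvature between the estimate and the truth. The two middle terms then sum to $x'(H-2\bar H)x$. The filter may therefore credit an observation with up to twice the information it delivers. This factor is familiar as the gain margin of linear-quadratic control (Safonov and Athans, 1977).

Two further steps are needed. For Theorem 1, we show that the optimal filter satisfies the first-order condition of (2) up to a residual that is controlled by its own MSE. For Theorem 2, we retain the last term of (3), which compensates for large curvature.

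## 3 Theory: Contractivity, error bounds and divergence

**Notation:** The identity matrix is $\mathbf 1$, the spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. Unweighted norms are Euclidean or spectral. A pair $(T,Z)$ is *detectable* if $\rho(T-LZ)<1$ for some $L$. Equivalently, all eigenvalues of $T$ restricted to $\bigcap_{j\ge0}\ker(ZT^j)$ lie inside the unit circle. We write
$$
e_t:=a_{t|t}-\alpha_t,\qquad g_t:=\nabla\ell(y_t|a_{t|t}),\qquad s_t:=\nabla\ell(y_t|\alpha_t).
$$

### 3.1 Contractivity towards the optimal filter

**Assumption 1 (Correct specification).** The variables $\alpha_0\sim\mathrm N(a_{0|0},I_{0|0}^{-1})$ and $\eta_t\sim\mathrm N(0,Q)$, $t\ge1$, are independent. Given the states, the observations are independent with densities $p(\cdot|\alpha_t)$.

**Assumption 2 (Curvature ratio).** The function $\ell(y|\cdot)$ is twice continuously differentiable. For some $M\succeq0$ and $\kappa\ge1$,
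$$
M\preceq-\nabla^2\ell(y|a)\preceq\kappa M\qquad\text{for all }y,a.
$$

The matrix $M$ may be singular, so the state may be partially observed. If $M=\epsilon\mathbf 1$, then $\|\cdot\|_M^2$ is proportional to the ordinary squared error. Define
$$
\hat\alpha_t:=\mathbb E[\alpha_t|\mathcal F_t],\qquad R_t:=\mathbb E\|\hat\alpha_t-\alpha_t\|_M^2,\qquad d_t:=a_{t|t}-\hat\alpha_t.
$$
No $\mathcal F_t$-measurable estimator has a weighted MSE below $R_t$.

**Theorem 1 (Near-optimality).** *Let Assumptions 1 and 2 hold. Suppose $M\preceq H_t\preceq\beta M$ for all $t$, where $1\le\beta\le\kappa$ and $\beta<2$. Put*
$$
\Delta:=\Big(\frac{\kappa-1}{2-\beta}\Big)^2\big[1+2(2-\beta)\kappa^2(\kappa+1)\big].
$$

1. ***Contractivity:*** *For every $t\ge1$,*
$$
\mathbb E\|d_t\|^2_{I_{t|t}+(1-\beta/2)M}\le\mathbb E\|d_{t-1}\|^2_{I_{t-1|t-1}}+(1-\beta/2)\,\Delta\,R_t. \tag{4}
$$
2. ***Relative MSE:*** *For every $n\ge1$,*
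$$
\sum_{t=1}^n\mathbb E\|a_{t|t}-\alpha_t\|_M^2\le(1+\Delta)\sum_{t=1}^nR_t. \tag{5}
$$
3. ***Newton and Fisher updating:*** *If $\kappa<2$, both methods satisfy the hypothesis with $\beta=\kappa$, and $\Delta\le7(\kappa-1)^2/(2-\kappa)^2$.*

Supplement B contains the proof. The constant does not involve $m$, $n$, $T$, $Q$ or $M$. For example, if the curvature varies by 10%, the formula for $\Delta$ puts the Bellman filter within 7% of optimal. For $\kappa\ge2$, the theorem applies to the damped increment
$$
H_t=(1-\omega)M-\omega\nabla^2\ell(y_t|a_{t|t}),\qquad 0\le\omega<1/(\kappa-1),
$$
with $\beta=1+\omega(\kappa-1)$.

**Remark 1.** The order $(\kappa-1)^2$ cannot be improved as $\kappa\downarrow1$. Take $m=n=1$, $c=T=0$ and $y_1=\alpha_1+\varepsilon$. Let $\varepsilon$ have density $e^{-\psi}$ with $\psi'(0)=0$ and $1\le\psi''\le\kappa$. The first-order condition gives $|a_{1|1}-y_1|\le|y_1|/Q$, so the MSE tends to $\mathbb E\varepsilon^2$ as $Q\to\infty$. Meanwhile $R_1\le\operatorname{Var}\varepsilon\le1$. Any valid $\Delta$ is thus at least $(\mathbb E\varepsilon)^2$. Letting $\psi''$ approach $1$ on one half-line and $\kappa$ on the other gives $\Delta\ge(2/\pi)(1-\kappa^{-1/2})^2$.

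### 3.2 Error bounds over time

This subsection drops Assumptions 1 and 2. The disturbances $\eta_t$ need not be Gaussian or have covariance $Q$, and $\ell$ may be misspecified.

**Assumption 3 (Admissible information).** There exist a matrix $Z$, a constant $\delta\in(0,1)$, a nonincreasing function $h:[0,\infty)\to(0,\infty)$ and random variables $\xi_t\ge0$ such that $(T,Z)$ is detectable and, almost surely for all $t$,
$$
\|e_t\|^2_{H_t}+2\langle e_t,g_t\rangle+\delta\|Ze_t\|\le(1-\delta)\|g_t\|_Q^2+\xi_t, \tag{6}
$$
$$
H_t\succeq h(\|Ze_t\|+\xi_t)\,Z'Z. \tag{7}
$$

Condition (6) limits how much information the filter may claim. Condition (7) requires some information when the error is moderate; $h$ may decay arbitrarily fast. In all applications below, both inequalities are verified for every possible value of $a_{t|t}$, so they can be checked before running the filter.

**Theorem 2 (Time-uniform error bounds).** *Let Assumption 3 hold.*

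1. ***Constant lower bound:*** *If $h$ is constant, there are deterministic $C<\infty$ and $\vartheta\in(0,1)$ such that, almost surely for all $t$,*
$$
\|e_t\|^2\le C\Big[\vartheta^t\|e_0\|^2+\sum_{s=1}^t\vartheta^{t-s}\big(\xi_s+\|\eta_s\|^2\big)\Big]. \tag{8}
$$
2. ***Vanishing lower bound:*** *Let $h$ be arbitrary. Suppose each of the sequences $\{\xi_t\}$ and $\{\eta_t\}$ is i.i.d., and $\xi_1,\eta_1,e_0$ have finite moments of all orders. Then $\sup_t\mathbb E\|e_t\|^k_{I_{t|t}}<\infty$ for all $k\ge1$. Moreover, $\{e_t\}$ and $\{I_{t|t}^{-1}\}$ are bounded in probability.*
3. ***Unweighted moments:*** *In the setting of part 2,*
$$
\sup_t\mathbb E\big(\|e_t\|^k+\|I_{t|t}^{-1}\|^k\big)<\infty\qquad\text{for all }k\ge1
$$
*under either of the following conditions:*
   - *(a) $\rho(T)\le1$;*
   - *(b) $Z$ has one row, $g_t=Z'\gamma_t$ for a scalar $\gamma_t$, and there is a $c_0>0$ such that $H_t\succeq c_0Z'Z$ whenever $|\gamma_t|\le c_0$.*

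The proof is given in Supplement C. Part 1 contains the boundedness assertion of Lange's Proposition 2, with a different constant. To see this, let $\ell$ be $\epsilon$-strongly concave and take
$$
T=Z=\mathbf 1,\qquad H_t=\epsilon\mathbf 1,\qquad I_{0|0}=(\gamma+\epsilon)\mathbf 1,\qquad Q=\big[\gamma^{-1}-(\gamma+\epsilon)^{-1}\big]\mathbf 1.
$$
Then $I_{t|t-1}=\gamma\mathbf 1$ for all $t$, and (6) holds with $\xi_t=(2\|s_t\|+1)^2/(4\epsilon)$.

### 3.3 Divergence

**Theorem 3 (The threshold is two).**

1. ***Boundedness:*** *Let Assumptions 1 and 2 hold with $\kappa\le2$, and let $(T,M^{1/2})$ be detectable. Under Newton or Fisher updating, $\sup_t\mathbb E\|e_t\|^2<\infty$.*
2. ***Divergence:*** *For every $\kappa>2$, there is a model satisfying Assumptions 1 and 2, with $M\succ0$ and $\rho(T)<1$, in which Newton updating gives*
$$
\mathbb P\big(\|e_t\|\ge c_1\Lambda^t\text{ for all }t\ge1\big)>0
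$$
*for some $c_1>0$ and $\Lambda>1$.*

Supplement D contains the proof. In part 2, even the constant estimator zero has a bounded MSE, while that of the Bellman filter grows exponentially. Hence (5) fails for every finite constant.

In the example, the residuals repeatedly land where the local curvature is $\kappa$, although the average curvature between the estimate and the truth is below $\kappa/2$. The filter overstates its precision and corrects too slowly. The state dimension in the construction grows as $\kappa\downarrow2$.

## 4 Application: Intensity, duration, volatility and count models

Both corollaries below concern Newton updating under Assumption 1. They are proved in Supplement E.

Suppose that, possibly after transforming the data, $y_t=Z\alpha_t+\varepsilon_t$, where $Z$ has full row rank. The components of $\varepsilon_t$ are independent, with densities proportional to $e^{-\psi_i}$ for twice continuously differentiable $\psi_i$. With $q:=\lambda_{\min}(ZQZ')$, assume
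$$
0<\psi_i''\le C(1+|\psi_i'|),\qquad \limsup_{|r|\to\infty}\frac{r^2\psi_i''(r)}{2r\psi_i'(r)+q\,\psi_i'(r)^2}<1. \tag{9}
$$
Every model in Table 1 satisfies (9), with the limit superior equal to zero.

**Table 1: Five models from Lange (2024) in location form.**

| Model | Transformed observation | $\psi(r)$ |
|---|---|---|
| Exponential intensity | $-\log y_t$ | $e^{-r}+r$ |
| Gamma duration | $\log y_t$ | $e^r-\nu r$ |
| Weibull duration | $\log y_t$ | $e^{\nu r}-\nu r$ |
| Gaussian volatility | $\log y_t^2$ | $(e^r-r)/2$ |
| Student's *t* volatility | $\log y_t^2$ | $\frac{\nu+1}{2}\log\big(1+\frac{e^r}{\nu-2}\big)-\frac r2$ |

*Note:* $\nu$ is the shape parameter or the degrees of freedom. The transformations alter $\ell$ only by terms free of the state, so they leave the filter unchanged.

**Corollary 1 (Tracking whenever tracking is possible).** *Let (9) hold. If $(T,Z)$ is detectable, then $\{e_t\}$ is bounded in probability. If additionally $\rho(T)\le1$ or $y_t$ is scalar, all moments of $e_t$ are bounded over time. If $(T,Z)$ is not detectable, no sequence of estimators has errors that are bounded in probability.*

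**Remark 2.** Corollary 1 relies on the precision matrix responding to the data. In the scalar Gaussian volatility model, $g_t\ge-1/2$. A static precision, or Fisher updating, then gives $e_t\ge Te_{t-1}-\eta_t-C$. For any $T>1$, this error diverges with positive probability. Newton updating keeps all its moments bounded.

**Corollary 2 (Counts).** *Let $\rho(T)<1$ and let $B$ have full row rank. Given $\alpha_t$, let the components of $y_t$ be independent Poisson or negative binomial variables with log means $B\alpha_t$. Then all moments of $e_t$ are bounded over time.*

## 5 Conclusion

When the curvature ratio is below two, the full Bellman filter is within an explicit, dimension-free factor of the optimal filter. Above two it can diverge, which damping prevents. For the standard concave densities of section 4, the undamped filter has time-uniform error bounds although no finite curvature ratio exists.

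The results do not address non-concave densities, a singular $Q$ in the filter, or the convergence of filtered paths with different initialisations. For explosive states with multivariate observations, Corollary 1 gives boundedness in probability only.

## Supplement A: Proof of Lemma 1

For any vector $v$, the Cauchy–Schwarz inequality gives
$$
\langle v,Tx+n\rangle^2\le\big(\|T'v\|_\Sigma^2+\|v\|_Q^2\big)\big(\|x\|^2_{\Sigma^{-1}}+\|n\|^2_{Q^{-1}}\big).
$$
Taking $v=(T\Sigma T'+Q)^{-1}(Tx+n)$ proves part 1. For part 2, expand $\|b\|_J^2=\|x-J^{-1}g\|_J^2$. ∎

## Supplement B: Proof of Theorem 1

### B.1 Standard facts

Let $X$ have density $e^{-W}$, where $W$ is twice continuously differentiable and $0\prec A\preceq\nabla^2W\preceq B$.

**(F1)** We have $\mathbb E\nabla W(X)=0$ and $B^{-1}\preceq\operatorname{Cov}X\preceq A^{-1}$. These follow, respectively, from integration by parts, the Cramér–Rao inequality and Brascamp and Lieb (1976).

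**(F2)** Let $\tilde X$ have density $e^{-\tilde W}$, where $\nabla^2\tilde W$ also lies between two positive definite matrices. There is a coupling with
$$
\mathbb E\|X-\tilde X\|_A^2\le\mathbb E\|\nabla W(\tilde X)-\nabla\tilde W(\tilde X)\|^2_{A^{-1}}.
$$
For $A=\mathbf 1$, this combines the logarithmic Sobolev inequality of Bakry and Émery (1985) with the transport inequality of Otto and Villani (2000). A linear change of variables gives the general case.

We also need a bound on the score. Assumption 2 implies
$$
\ell(y_t|\alpha_t+v)\ge\ell(y_t|\alpha_t)+\langle s_t,v\rangle-\tfrac\kappa2\|v\|_M^2.
$$
Exponentiating and integrating over $y_t$ gives $\mathbb E[e^{\langle s_t,v\rangle}|\alpha_t]\le e^{\kappa\|v\|_M^2/2}$ for all $v$. Expanding around $v=0$ yields
$$
\mathbb E[s_t|\alpha_t]=0,\qquad \mathbb E[s_ts_t'|\alpha_t]\preceq\kappa M. \tag{B.1}
$$

### B.2 Curvature of the exact predictive density

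Let $\Phi(B):=(TB^{-1}T'+Q)^{-1}$. This map is monotone and satisfies $\Phi(\kappa B)\preceq\kappa\Phi(B)$. Define deterministic matrices $A_1:=\Phi(I_{0|0})$ and $A_{t+1}:=\Phi(A_t+M)$. Let $e^{-W_t}$ be the density of $\alpha_t$ given $\mathcal F_{t-1}$. We claim that
$$
A_t\preceq I_{t|t-1}\preceq\kappa A_t,\qquad A_t\preceq\nabla^2W_t\preceq\kappa A_t. \tag{B.2}
$$

Both statements hold at $t=1$. The first follows by induction from $M\preceq H_t\preceq\kappa M$.

Suppose the second holds at time $t$. The filtering density is proportional to $e^{-G}$, where $G:=W_t-\ell(y_t|\cdot)$. With $B:=A_t+M$, we have $B\preceq\nabla^2G\preceq\kappa B$. Differentiating
$$
e^{-W_{t+1}(x)}\propto\int\exp\big\{-G(a)-\tfrac12\|x-c-Ta\|^2_{Q^{-1}}\big\}\,\mathrm da
$$
gives $\nabla^2W_{t+1}(x)=Q^{-1}-Q^{-1}T\Sigma_xT'Q^{-1}$, where $\Sigma_x$ is the covariance of $a$ under the normalised integrand. By (F1),
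$$
(\kappa B+T'Q^{-1}T)^{-1}\preceq\Sigma_x\preceq(B+T'Q^{-1}T)^{-1}.
$$
The Woodbury identity gives $\Phi(B)\preceq\nabla^2W_{t+1}\preceq\Phi(\kappa B)$, which proves (B.2).

Applying (F1) to the filtering density also gives a version of the posterior Cramér–Rao bound (cf. Tichavský et al., 1998):
$$
\operatorname{tr}\big[M(A_t+M)^{-1}\big]\le\kappa R_t. \tag{B.3}
$$

### B.3 The effect of one observation

The next lemma makes the constant in Theorem 1 free of the dimension. Each direction of the state space contributes in proportion to its signal-to-noise ratio when that ratio is small, and a bounded amount when it is large.

**Lemma 2.** *Let $\alpha$ have density $e^{-W}$ with $\mathbf 1\preceq\nabla^2W\preceq\kappa\mathbf 1$, and let $y\sim p(\cdot|\alpha)$ satisfy Assumption 2. If $f:\mathbb R^m\to\mathbb R^m$ is $L$-Lipschitz and $\mathbb Ef(\alpha)=0$, then*
$$
\mathbb E\big\|\mathbb E[f(\alpha)|y]\big\|^2\le L^2\kappa(\kappa+1)\,r,\qquad r:=\operatorname{tr}\big[M(\mathbf 1+M)^{-1}\big].
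$$

*Proof.* Introduce an auxiliary observation $x:=M\alpha+M^{1/2}\zeta$, where $\zeta\sim\mathrm N(0,\mathbf 1)$ is independent of $(\alpha,y)$. The density of $\alpha$ given $x$ is
$$
\pi_x(a)\propto\exp\big\{-W(a)-\tfrac12\|a\|_M^2+\langle x,a\rangle\big\}.
$$
Put $F(x):=\int f\,\mathrm d\pi_x$. By Jensen's inequality and orthogonality,
$$
\mathbb E\|\mathbb E[f|y]\|^2\le\mathbb E\|\mathbb E[f|x,y]\|^2=\mathbb E\|F(x)\|^2+\mathbb E\|\mathbb E[f|x,y]-F(x)\|^2. \tag{B.4}
$$

*First term.* Fix $x,\tilde x$ and put $v:=(\mathbf 1+M)^{-1}(x-\tilde x)$. Translate $\pi_{\tilde x}$ by $v$. The gradients of the negative log densities of $\pi_x$ and this translate differ by
$$
\nabla W(a)-\nabla W(a-v)+Mv-(x-\tilde x)=\nabla W(a)-\nabla W(a-v)-v.
$$
This vector has norm at most $(\kappa-1)\|v\|$. By (F2) with $A=\mathbf 1$ and the triangle inequality, $\pi_x$ and $\pi_{\tilde x}$ can be coupled at root mean squared distance at most $\kappa\|v\|$. Hence $\|F(x)-F(\tilde x)\|\le L\kappa\|v\|$.

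Now let $\tilde x$ be an independent copy of $x$. By (F1), $\operatorname{Cov}x\preceq M^2+M$. Since $\mathbb EF(x)=0$,
$$
\mathbb E\|F(x)\|^2=\tfrac12\mathbb E\|F(x)-F(\tilde x)\|^2\le L^2\kappa^2\operatorname{tr}\big[(\mathbf 1+M)^{-2}(M^2+M)\big]=L^2\kappa^2r.
$$

*Second term.* The density of $\alpha$ given $(x,y)$ is proportional to $\pi_x(a)p(y|a)$. Apply (F2) to $\pi_x$ and this density with $A=\mathbf 1+M$. As $\|\cdot\|\le\|\cdot\|_A$,
$$
\|\mathbb E[f|x,y]-F(x)\|^2\le L^2\,\mathbb E\big[\|\nabla\ell(y|\alpha)\|^2_{(\mathbf 1+M)^{-1}}\big|x,y\big].
$$
By (B.1), the expectation of the right-hand side is at most $L^2\kappa r$. Substituting both bounds in (B.4) proves the lemma. ∎

### B.4 Completion of the proof

Fix $t$, and write $J:=I_{t|t-1}$ and $\bar\alpha:=\mathbb E[\alpha_t|\mathcal F_{t-1}]=c+T\hat\alpha_{t-1}$. Both are $\mathcal F_{t-1}$-measurable. Define
$$
f(a):=\nabla W_t(a)-J(a-\bar\alpha),\qquad w:=\mathbb E[f(\alpha_t)|\mathcal F_t].
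$$
By (F1), $\mathbb E[f(\alpha_t)|\mathcal F_{t-1}]=0$, so $\mathbb E[w|\mathcal F_{t-1}]=0$.

The map $a\mapsto A_t^{-1/2}f(A_t^{-1/2}a)$ has Jacobian $A_t^{-1/2}(\nabla^2W_t-J)A_t^{-1/2}$. By (B.2), it is $(\kappa-1)$-Lipschitz. Conditionally on $\mathcal F_{t-1}$, apply Lemma 2 to the state $A_t^{1/2}\alpha_t$, for which $M$ becomes $A_t^{-1/2}MA_t^{-1/2}$. Together with $J^{-1}\preceq A_t^{-1}$ and (B.3), this gives
$$
\mathbb E\|w\|^2_{J^{-1}}\le(\kappa-1)^2\kappa^2(\kappa+1)R_t. \tag{B.5}
$$

Applying (F1) to the filtering density gives $\mathbb E[\nabla W_t(\alpha_t)|\mathcal F_t]=\mathbb E[s_t|\mathcal F_t]$. Therefore
$$
J(\hat\alpha_t-\bar\alpha)=\mathbb E[s_t|\mathcal F_t]-w.
$$
(For a Gaussian predictive law with precision $J$, we have $w=0$ and recover equation (2) of Hansen and Tong, 2026.) Subtract this identity from the first-order condition $J(a_{t|t}-a_{t|t-1})=g_t$ to obtain
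$$
J(d_t-b)=g,\qquad b:=Td_{t-1}+J^{-1}w,\qquad g:=g_t-\mathbb E[s_t|\mathcal F_t]. \tag{B.6}
$$

We bound $\langle d_t,g\rangle$ in two parts. First, Assumption 2 gives $\langle d_t,g_t-\nabla\ell(y_t|\hat\alpha_t)\rangle\le-\|d_t\|_M^2$. Second, let $\tilde H$ be the average of $-\nabla^2\ell(y_t|\cdot)$ on the segment from $\hat\alpha_t$ to $\alpha_t$. Because $\alpha_t-\hat\alpha_t$ has conditional mean zero,
$$
\nabla\ell(y_t|\hat\alpha_t)-\mathbb E[s_t|\mathcal F_t]=\mathbb E\big[(\tilde H-\tfrac{\kappa+1}2M)(\alpha_t-\hat\alpha_t)\big|\mathcal F_t\big].
$$
The matrix in parentheses lies between $\pm\frac{\kappa-1}2M$. With $r_t:=\mathbb E[\|\alpha_t-\hat\alpha_t\|_M^2|\mathcal F_t]$, it follows that
$$
\begin{aligned}
\|d_t\|^2_{H_t}+2\langle d_t,g\rangle&\le-(2-\beta)\|d_t\|_M^2+(\kappa-1)\|d_t\|_M\sqrt{r_t}\\
&\le-(1-\beta/2)\|d_t\|_M^2+\frac{(\kappa-1)^2}{2(2-\beta)}\,r_t.
\end{aligned}
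$$
Applying (3) to (B.6) now gives
$$
\|d_t\|^2_{I_{t|t}+(1-\beta/2)M}\le\|b\|_J^2+\frac{(\kappa-1)^2}{2(2-\beta)}\,r_t. \tag{B.7}
$$

We have $d_0=0$. Suppose inductively that $d_{t-1}$ is square integrable. Then $\mathbb E\langle Td_{t-1},w\rangle=0$, so part 1 of Lemma 1 gives
$$
\mathbb E\|b\|_J^2\le\mathbb E\|d_{t-1}\|^2_{I_{t-1|t-1}}+\mathbb E\|w\|^2_{J^{-1}}.
$$
Taking expectations in (B.7) and using (B.5) proves (4). By (B.2), it also shows that $d_t$ is square integrable.

Summing (4) gives $\sum_{t\le n}\mathbb E\|d_t\|_M^2\le\Delta\sum_{t\le n}R_t$. By orthogonality, $\mathbb E\|e_t\|_M^2=R_t+\mathbb E\|d_t\|_M^2$, which proves (5).

For part 3, both increments lie between $M$ and $\kappa M$. On $[1,2]$, the function $(2-\kappa)\kappa^2(\kappa+1)$ is maximised at $(3+\sqrt{73})/8$, where it is below $3$. ∎

## Supplement C: Proof of Theorem 2

Constants $C$ are deterministic, do not depend on $t$, and may change between lines. Choose $L$ with $\rho(T-LZ)<1$. The filter and the hypotheses are preserved by invertible linear changes of the state coordinates. We may therefore assume $\|T-LZ\|\le\varrho$ for some $\varrho\in(0,1)$.

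### C.1 Basic recursions

Write $P_t:=I_{t|t-1}^{-1}$, $P_{t|t}:=I_{t|t}^{-1}$, $p_t:=\|P_t\|^{1/2}$ and $u_t:=a_{t|t-1}-\alpha_t$. Then $P_t\succeq Q$, $P_{t|t}\preceq P_t$ and
$$
e_t=u_t+P_tg_t,\qquad u_{t+1}=Te_t-\eta_{t+1}.
$$
Define
$$
U_t:=\|u_t\|^2_{I_{t|t-1}},\qquad V_t:=\|e_t\|^2_{I_{t|t}},\qquad D_t:=\|g_t\|^2_{P_t}+\|Ze_t\|,
$$
$$
\zeta_t:=\xi_t+\|\eta_{t+1}\|^2_{Q^{-1}},\qquad X_t:=D_t+\zeta_t.
$$
Lemma 1, condition (6) and $P_t\succeq Q$ give
$$
V_t\le U_t+\xi_t-\delta D_t,\qquad U_{t+1}\le U_t+\zeta_t-\delta D_t. \tag{C.1}
$$

Next, $p_{t+1}\le\|TP_{t|t}^{1/2}\|+\|Q\|^{1/2}$. Put $\Gamma:=\max\{1,\|T\|\}$. Bounding this directly, and also after writing $T=(T-LZ)+LZ$, gives
$$
p_{t+1}\le\Gamma p_t+C,\qquad p_{t+1}\le\varrho p_t+C\big(1+\|ZP_{t|t}Z'\|^{1/2}\big). \tag{C.2}
$$
By (7), $I_{t|t}\succeq h(X_t)Z'Z$, so
$$
\|ZP_{t|t}Z'\|\le1/h(X_t). \tag{C.3}
$$
Finally, $u_{t+1}=(T-LZ)(u_t+P_tg_t)+LZe_t-\eta_{t+1}$ and $\|P_tg_t\|\le p_t\sqrt{D_t}$. Hence
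$$
\|u_{t+1}\|\le\varrho\|u_t\|+C(1+p_t)(1+X_t). \tag{C.4}
$$

### C.2 Part 1

For constant $h$, (C.2) and (C.3) give $p_t\le C$. Hence there is an $\epsilon>0$ such that $\epsilon TP_{t-1|t-1}T'\preceq Q/2$ for all $t\ge1$. It follows that
$$
P_t\succeq(1+\epsilon)TP_{t-1|t-1}T'+Q/2.
$$
Part 1 of Lemma 1 and (C.1) yield
$$
V_t\le(1+\epsilon)^{-1}V_{t-1}+2\|\eta_t\|^2_{Q^{-1}}+\xi_t.
$$
Iterating and using $\|e_t\|^2\le p_t^2V_t$ proves (8).

### C.3 Part 2

We locate a recent time at which the filter is under control, using the device behind the lemma of Pliss (1972).

Set $u_0:=0$, $p_0:=U_0:=D_0:=0$ and $X_0:=\zeta_0:=U_1$. After enlarging $C$, the bounds above on $U_{t+1}$, $p_{t+1}$ and $\|u_{t+1}\|$ also hold at $t=0$. Let $\mu:=\mathbb E\zeta_1$ and $K:=2(\mu+1)/\delta$.

Fix $t\ge1$. Let $\sigma$ be the first minimiser of $j\mapsto\sum_{s=0}^{j-1}(X_s-K)$ over $0\le j\le t$, and put $N:=t-\sigma$. By minimality,
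$$
\sum_{s=\sigma-j}^{\sigma-1}X_s\le Kj\quad(0\le j\le\sigma),\qquad\qquad\sum_{s=\sigma}^{t-1}X_s\ge KN. \tag{C.5}
$$

*Step 1: $p_\sigma+U_\sigma\le C$.* Choose $\epsilon>0$ with $(\Gamma/\varrho)^\epsilon=\varrho^{-1/2}$. Call an index $s$ *large* if $X_s>K/\epsilon$. By (C.2) and (C.3), $p_{s+1}\le c_sp_s+C$, where $c_s=\Gamma$ if $s$ is large and $c_s=\varrho$ otherwise.

By (C.5), at most $\epsilon j$ of the $j$ indices preceding $\sigma$ are large. Therefore, for $0\le j\le\sigma$,
$$
p_{\sigma-j}\le C\sum_{i=0}^{\sigma-j-1}\ \prod_{s=\sigma-j-i}^{\sigma-j-1}c_s\le C\sum_{i\ge0}\varrho^i(\Gamma/\varrho)^{\epsilon(i+j)}\le C\varrho^{-j/2}.
$$
Also $X_{\sigma-j}\le Kj$ for $j\ge1$. Iterating (C.4) gives
$$
\|u_\sigma\|\le C\sum_{j\ge1}\varrho^{j-1}(1+\varrho^{-j/2})(1+Kj)\le C.
$$
Since $U_\sigma\le\|u_\sigma\|^2_{Q^{-1}}$, the claim follows.

*Step 2: $N$ has bounded moments.* Put $Y_n:=\sum_{s=t-n}^{t-1}\zeta_s$ for $0\le n\le t$. By (C.5), $\sum_{s=\sigma}^{t-1}D_s\ge KN-Y_N$. Step 1 and (C.1) then imply
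$$
0\le U_t\le C+2Y_N-\delta KN. \tag{C.6}
$$
Thus $N=n$ implies $Y_n-n\mu\ge n-C$.

Apart from the possible term $\zeta_0$, which has all moments, $Y_n$ is the sum of two sums of i.i.d. variables. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|Y_n-n\mu|^{2k}\le C_kn^k$ for every $k\ge1$. Markov's inequality then gives $\mathbb P(N=n)\le C_kn^{-k}$ for $n\ge1$, uniformly in $t$.

*Step 3: Conclusion.* By the Cauchy–Schwarz inequality,
$$
\mathbb EY_N^k\le\sum_{n=1}^t(\mathbb EY_n^{2k})^{1/2}\,\mathbb P(N=n)^{1/2}\le C_k.
$$
By (C.6) and (C.1), all moments of $U_t$, $V_t$ and $D_t$ are bounded in $t$. Iterating $P_{s+1}\preceq TP_sT'+Q$ from $s=\max\{\sigma,1\}$ gives
$$
\|P_{t|t}\|\le p_t^2\le C\sum_{j=0}^N\|T^j\|^2,\qquad\|e_t\|^2\le p_t^2V_t. \tag{C.7}
$$
Since $N$ and $V_t$ are bounded in probability uniformly in $t$, part 2 follows.

### C.4 Part 3

By (C.7), it suffices to bound all moments of $p_t$.

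Under (a), $\|T^j\|$ grows at most polynomially in $j$. Hence $p_t$ is bounded by a polynomial in $N$, and Step 2 applies.

Under (b), if $|\gamma_t|\le c_0$, then $ZP_{t|t}Z'\le1/c_0$. Otherwise $ZP_{t|t}Z'\le ZP_tZ'\le D_t/c_0^2$. In both cases, (C.2) gives $p_{t+1}\le\varrho p_t+C(1+D_t)$. Minkowski's inequality and the moment bounds on $D_t$ complete the proof. ∎

## Supplement D: Proof of Theorem 3

### D.1 Boundedness

Take $Z=M^{1/2}$, $h=1$ and $\delta=1/2$, so that (7) holds. Write $g_t=s_t-\bar H_te_t$, where the averaged negative Hessian satisfies $M\preceq\bar H_t\preceq2M$. Since $H_t\preceq2\bar H_t$,
$$
\|e_t\|^2_{H_t}+2\langle e_t,g_t\rangle\le2\langle e_t,s_t\rangle.
$$
The vector $\bar H_te_t$ lies in the range of $M$. By (B.1), so does $s_t$ almost surely. For $x$ in this range, $\langle e_t,x\rangle\le C\|Ze_t\|\|x\|$. Consequently,
$$
\|Ze_t\|^2\le\langle e_t,\bar H_te_t\rangle\le C\|Ze_t\|\,\|s_t-g_t\|.
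$$
The left-hand side of (6) is therefore at most
$$
C(1+\|s_t\|)(\|s_t\|+\|g_t\|)\le\tfrac12\|g_t\|_Q^2+C(1+\|s_t\|^2).
$$
Apply (8) with $\xi_t=C(1+\|s_t\|^2)$ and use (B.1). ∎

### D.2 Divergence

We first find a growing solution of the noise-free error recursion when the gain is computed from curvature $\kappa$ but the score has slope $\kappa\theta$, with $\theta<1/2$. We then build a density for which this solution attracts the actual errors.

*Step 1: Parameters.* Fix $\theta\in(1/\kappa,1/2)$. Since $\cos^m(\pi/m)\to1$, we can choose $m\ge3$ such that
$$
w:=\Big(\frac\theta{1-\theta}\Big)^{1/m}e^{\mathrm i\pi/m}
$$
satisfies $|w|<\cos(\pi/m)$. For $b>1$, put $\lambda:=(1-w)/(1-bw)$. We have
$$
|1-w|^2-|1-bw|^2=(b-1)|w|\big[2\cos(\pi/m)-(b+1)|w|\big].
$$
Hence $|\lambda|>1$ for all $b>1$ close to one. As $w$ is not real, $\arg\lambda$ is strictly monotone in $b$. Fix $b>1$ such that $|\lambda|>1$ and $\arg\lambda\in\pi\mathbb Q$. Then fix $\tau\in(0,1)$ with $\Lambda:=\tau^2|\lambda|>1$.

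*Step 2: State equation.* Define $v\in\mathbb R^m$ by $v_i:=(b^i-b^{i-1})^{1/2}$. Let $T_0$ be upper triangular with unit diagonal and $(T_0)_{ij}:=v_iv_j/b^i$ for $j>i$.

We have $\sum_{i<j}v_i^2/b^{2i}=b^{-1}-b^{-j}$. The $j$th diagonal entry of $bT_0'T_0$ is therefore $b+v_j^2(1-b^{1-j})=1+v_j^2$. For $j<l$, its $(j,l)$ entry is $bv_jv_l(b^{-j}+b^{-1}-b^{-j})=v_jv_l$. Thus
$$
bT_0'T_0=\mathbf 1+vv',\qquad T_0(\mathbf 1+vv')^{-1}T_0'=b^{-1}\mathbf 1. \tag{D.1}
$$
Set $c=a_{0|0}=0$ and
$$
T:=\tau T_0,\qquad Q:=(\tau^{-1}-\tau^2/b)\mathbf 1\succ0,\qquad I_{0|0}:=\mathbf 1+vv'.
$$
Then $\rho(T)=\tau<1$. By (D.1), $I_{t-1|t-1}=\mathbf 1+vv'$ implies $I_{t|t-1}=\tau\mathbf 1$.

*Step 3: A growing solution.* Put $S_i:=b^i[\theta+(1-\theta)w^i]$, so that $S_0=1$ and $S_m=0$. Define $\chi\in\mathbb C^m$ by $\chi_i:=(S_{i-1}-S_i)/v_i$. Then $S_i=\sum_{j>i}v_j\chi_j$, and in particular $v'\chi=1$.

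Since $\lambda-1=(\lambda-1/b)bw$, substitution shows that
$$
(\lambda-1)S_{i-1}=(\lambda-1/b)S_i-\lambda\theta v_i^2.
$$
As $v_i^2/b^i=1-1/b$, this is equivalent to $\lambda(\chi_i+\theta v_i)=\chi_i+v_iS_i/b^i$. In matrix form, $\lambda(\mathbf 1+\theta vv')\chi=T_0\chi$. For any phase $\varphi$, the vectors $x_t:=\operatorname{Re}[e^{\mathrm i\varphi}(\tau^2\lambda)^t\chi]$ therefore satisfy
$$
(\mathbf 1+\theta vv')x_t=\tau^2T_0x_{t-1}. \tag{D.2}
$$
Let $z:=v/\sqrt\kappa$ and $r_t:=-z'x_t=-\kappa^{-1/2}\Lambda^t\cos(\varphi+t\arg\lambda)$. The cosine is periodic in $t$. Choose $\varphi$ so that it never vanishes. Then $|r_t|\ge c_2\Lambda^t$ for some $c_2>0$.

*Step 4: Observation density.* The set $\mathcal R:=\{\pm r_t:t\ge1\}$ is a finite union of geometric progressions with a common ratio greater than one. For small $\delta_1\in(0,1)$, the intervals $[r-\delta_1|r|,r+\delta_1|r|]$, $r\in\mathcal R$, are therefore disjoint.

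Put $k:=\kappa\theta\in(1,\kappa)$. Choose a smooth odd function $\phi$, supported in $(-1,1)$, with
$$
1-k\le\phi'\le\kappa-k,\qquad\phi'=\kappa-k\text{ near }0.
$$
Such a function exists because a narrow positive bump in $\phi'$ can be offset by a shallow negative part. Define an even function $\psi$, normalised so that $e^{-\psi}$ is a density, by
$$
\psi'(u):=ku+\sum_{r\in\mathcal R}\delta_1|r|\,\phi\Big(\frac{u-r}{\delta_1|r|}\Big).
$$
Then $1\le\psi''\le\kappa$. For some $\delta_2\in(0,1/2)$ and all $t\ge1$,
$$
\psi'(r_t+u)=kr_t+\kappa u,\qquad\psi''(r_t+u)=\kappa\qquad\text{whenever }|u|\le\delta_2|r_t|. \tag{D.3}
$$

Let $y_t:=(z'\alpha_t+\varepsilon_t,\ \alpha_t+\omega_t)$, where $\varepsilon_t\sim e^{-\psi}$ and $\omega_t\sim\mathrm N(0,(1-\tau)^{-1}\mathbf 1)$. All noise variables are independent, and the states follow Assumption 1. The negative Hessian of $\ell$ is $\psi''zz'+(1-\tau)\mathbf 1$. Hence Assumption 2 holds with $M=zz'+(1-\tau)\mathbf 1\succ0$.

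*Step 5: The errors follow the growing solution.* Put $n_t:=(1-\tau)\omega_t-\tau\eta_t$. Whenever $I_{t|t-1}=\tau\mathbf 1$, the first-order condition makes $e_t$ the unique solution of
$$
e_t=\tau^2T_0e_{t-1}+z\psi'(\varepsilon_t-z'e_t)+n_t. \tag{D.4}
$$
Define $\tilde e_0:=e_0-x_0$ and
$$
(\mathbf 1+vv')\tilde e_t=\tau^2T_0\tilde e_{t-1}+\kappa z\varepsilon_t+n_t. \tag{D.5}
$$
By (D.1), the matrix $\tau^2(\mathbf 1+vv')^{-1}T_0$ is similar to $\tau^2b^{-1}(T_0')^{-1}$. Its spectral radius is $\tau^2/b<1$, so (D.5) is stable.

For $\epsilon>0$, consider the event
$$
E:=\big\{\|\tilde e_0\|\le\epsilon\text{ and }|\varepsilon_t|+\|n_t\|\le\epsilon\Lambda^t\text{ for all }t\ge1\big\}.
$$
It is an intersection of independent events, each of positive probability, whose failure probabilities are summable. Hence $\mathbb P(E)>0$. On $E$, stability gives $|\varepsilon_t|+|z'\tilde e_t|\le C\epsilon\Lambda^t$, where $C$ does not depend on $\epsilon$. Fix $\epsilon$ so small that this bound is at most $\delta_2|r_t|$ for all $t\ge1$.

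We claim that, on $E$, $e_t=x_t+\tilde e_t$ and $I_{t|t}=\mathbf 1+vv'$ for all $t$. This holds at $t=0$. If it holds at $t-1$, then $I_{t|t-1}=\tau\mathbf 1$. By (D.3),
$$
z\psi'\big(\varepsilon_t-z'(x_t+\tilde e_t)\big)=-\theta vv'x_t+\kappa z\varepsilon_t-vv'\tilde e_t.
$$
Adding (D.2) and (D.5) shows that $x_t+\tilde e_t$ solves (D.4), so it equals $e_t$. By (D.3) again,
$$
I_{t|t}=\tau\mathbf 1+\kappa zz'+(1-\tau)\mathbf 1=\mathbf 1+vv'.
$$
This proves the claim. On $E$, we conclude that $|z'e_t|\ge|r_t|/2\ge c_2\Lambda^t/2$ for all $t\ge1$. ∎

## Supplement E: Proofs of the corollaries

### E.1 Corollary 1

*Sufficiency.* Let $r:=\varepsilon_t-Ze_t$ be the residual vector. Then $g_t=Z'(\psi_i'(r_i))_i$ and $H_t=Z'\operatorname{diag}(\psi_i''(r_i))Z$. In particular, $\|g_t\|_Q^2\ge q\sum_i\psi_i'(r_i)^2$.

Condition (6) follows by summing over components if, dropping the index $i$,
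$$
G:=(r-\varepsilon)^2\psi''(r)-2(r-\varepsilon)\psi'(r)+\delta|r-\varepsilon|-(1-\delta)q\psi'(r)^2\le C(1+\varepsilon^4) \tag{E.1}
$$
for all real $r$ and $\varepsilon$.

Put $F(r):=2r\psi'(r)+q\psi'(r)^2$. Since $\psi$ is convex and $e^{-\psi}$ is integrable, and by (9), there are $r_0,c_3>0$ and $\vartheta\in(0,1)$ such that
$$
2r\psi'(r)\ge c_3|r|,\qquad r^2\psi''(r)\le\vartheta F(r)\qquad\text{for }|r|\ge r_0.
$$
If $|r|\ge\max\{r_0,|\varepsilon|/\delta\}$, then
$$
G\le\big[(1+\delta)^2\vartheta-(1-\delta)+\delta(1+\delta)/c_3\big]F(r).
$$
Fix $\delta$ so small that the bracket is negative for every component.

For the remaining $r$, we have $|r-\varepsilon|\le C(1+|\varepsilon|)$. The first condition in (9) gives
$$
G\le C(1+\varepsilon^2)(1+|\psi'(r)|)-(1-\delta)q\psi'(r)^2\le C(1+\varepsilon^4).
$$
This proves (E.1).

Take $\xi_t:=C(1+\|\varepsilon_t\|^4)$, with $C$ large enough that (6) holds and $\xi_t\ge\|\varepsilon_t\|$. These variables are i.i.d. and have all moments, since log-concave densities have exponential tails. Condition (7) holds with $h(x):=\min_i\min_{|u|\le x}\psi_i''(u)$. Parts 2 and 3(a) of Theorem 2 now apply. For scalar $y_t$, the set $\{r:|\psi'(r)|\le c_0\}$ is compact for small $c_0$, and $\psi''$ is bounded away from zero on it. After decreasing $c_0$, part 3(b) applies as well.

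*Necessity.* Suppose $(T,Z)$ is not detectable. Let $\Pi$ be the orthogonal projection onto the $T$-invariant subspace $\mathcal N:=\bigcap_j\ker(ZT^j)$. Then $\|T^j\Pi\|\ge1$ for all $j$.

Choose $\epsilon>0$ with $\epsilon\Pi\preceq Q$. Realise $\eta_t$ as a sum of two independent Gaussian vectors, one of which is $\eta_t^\circ\sim\mathrm N(0,\epsilon\Pi)$. The vector $\alpha_t^\circ:=\sum_{j<t}T^j\eta^\circ_{t-j}$ lies in $\mathcal N\subseteq\ker Z$. It is therefore independent of the pair formed by the observations and $\alpha_t-\alpha_t^\circ$.

This vector is Gaussian, and its covariance has trace at least $\epsilon t$. The probability that it lies in a ball of fixed radius thus tends to zero, uniformly in the centre. Conditioning on the observations and $\alpha_t-\alpha_t^\circ$ shows that no estimator has errors that are bounded in probability. ∎

### E.2 Corollary 2

Take $Z=0$, $h=1$ and $\delta=1/2$. Then (7) is trivial, and $(T,Z)$ is detectable because $\rho(T)<1$. Let $q:=\lambda_{\min}(BQB')$.

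Consider one component, with count $y$, true log mean $\theta_*$, estimated log mean $\theta$ and log probability $l(\theta)\le0$. Put $x:=\theta-\theta_*$. To verify (6), it suffices to bound
$$
-l''(\theta)x^2+2x\,l'(\theta)-\tfrac q2\,l'(\theta)^2 \tag{E.2}
$$
uniformly in $\theta$. Concavity gives $x\,l'(\theta)\le l(\theta)-l(\theta_*)\le-l(\theta_*)$.

For the negative binomial distribution with shape $\nu$,
$$
-l''(\theta)=\frac{(\nu+y)\nu e^\theta}{(\nu+e^\theta)^2}\le C(1+y)e^{-|\theta|},
$$
so $-l''(\theta)x^2\le C(1+y)(1+\theta_*^2)$.

For the Poisson distribution, $l'(\theta)=y-e^\theta$ and
$$
-l''(\theta)x^2\le2e^\theta(\theta^2+\theta_*^2)\le\tfrac q4e^{2\theta}+C(1+\theta_*^4)\le\tfrac q2\,l'(\theta)^2+C(1+y^2+\theta_*^4).
$$

In both cases, (E.2) is at most $C(1+y^2+\theta_*^4)-2l(\theta_*)$, which is bounded by a polynomial in $y$, $|\theta_*|$ and $e^{\theta_*}$. Let $\xi_t$ be the sum of these bounds over the components. Since $\rho(T)<1$, each $\theta_*$ is Gaussian with mean and variance bounded in $t$. All moments of $\xi_t$ are therefore bounded in $t$. Applying Minkowski's inequality to (8) completes the proof. ∎
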